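\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\dist}{d_{\mathrm H}}
\newcommand{\Popt}[1]{P^{Q,\mathrm{avg},\mathrm{opt}}_{#1}}
\newcommand{\PC}{P^{\mathfrak C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Binary $(n,n-k)$ Quantum Random Access Codes:\\
The Square-Root Bound for $k=3$ and\\ Second-Order Asymptotics for Fixed $k\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Popt{n,m}$ be the largest average probability with which a random bit of a uniform $n$-bit string can be read from an $m$-qubit encoding. Tan and Jafar showed that it equals the square-root value $\frac12+\frac12\sqrt{m/n}$ when the number of saved qubits, $k=n-m$, is $1$ or $2$. Classical codes exceed this value for every $k\ge4$ once $n$ is large. We settle the remaining case $k=3$: the square-root value is an upper bound for every $n\ge4$, and it is attained if and only if $3$ divides $n$. The upper bound is an instance of the inequality $\Popt{n,n-k}\le\frac12+\frac12\sqrt{1-(4-2^{3-k})/n}$, which we prove for $n\ge4$ and $2\le k<n$. For every fixed $k\ge3$ we also determine the optimum to second order,
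$\Popt{n,n-k}=1-(1-2^{1-k})/n-(1-7\cdot2^{-k-1})/n^2+O(n^{-13/6})$.
The converses come from a positive semidefinite matrix built from the code states and the decoding observables, restricted to inputs of one parity.
\end{abstract}

\section{Introduction}

A quantum memory of $m$ qubits cannot hold $n>m$ classical bits without error, but it may still answer a query about any one of them with high probability. A binary $(n,m)$ quantum random access code (QRAC) \cite{ANTV} is a scheme for this task. The string is encoded before the query is known, and the measurement is chosen afterwards. We write $\Popt{n,m}$ for the best success probability when the string and the query are independent and uniform. Throughout, $0<m<n$ and $k:=n-m$.

At any fixed rate $m/n$, classical codes asymptotically meet Nayak's entropy bound \cite{ANTV,Nayak}. This paper concerns the high-rate regime, in which $k$ is small. There the error probability is of order $1/n$, and quantum encoding changes its leading coefficient.

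\subsection{Prior work and problem status}

Much of the work on exact values concerns the square-root bound
\begin{equation}
\Popt{n,m}\stackrel{?}{\le}\frac12+\frac12\sqrt{\frac mn}.
\label{eq:sqrt}
\end{equation}
It holds for $m\le2$ by a result of Man\v{c}inska and Storgaard \cite{MS}. Codes that reach the right-hand side were given for $k=1$ by Suzuki \cite{Suzuki} (see also \cite{Kondo}) and for $k=2$ by Akibue et al.\ \cite{Akibue}. Tan and Jafar \cite{TJ}, whose work is the closest to ours, proved \eqref{eq:sqrt} for $k\in\{1,2\}$, so these codes are optimal. Suzuki \cite{SuzukiRigid} then showed that the optimal code is essentially unique for $k=1$, and is not unique for $k=2$ and $n\ge4$.

For $k\ge4$ the bound fails. When $n\ge2^k-1$, a Hamming code gives the classical success probability $1-(1-2^{-k})/n$, while the right-hand side of \eqref{eq:sqrt} is less than $1-k/(4n)$. Liu \cite{Liu} studies these and other violations. Thus $k=3$ is the only value for which it remains to decide whether \eqref{eq:sqrt} holds for all $n$. To our knowledge, even the coefficient of $1/n$ in $\Popt{n,n-k}$ has not been determined for any $k\ge3$.

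The proof in \cite{TJ} follows Lin and de Wolf \cite{LdW} in decoding the whole string with the pretty good measurement (PGM). It uses two properties of the resulting classical channel: its matrix is positive semidefinite (PSD), and it reproduces the input with probability at most $2^{-k}$. For general $k\ge2$, that proof gives
\begin{equation}
\Popt{n,n-k}\le\frac12+\frac12\sqrt{1-\frac{3-2^{2-k}}{n}}.
\label{eq:TJ}
\end{equation}
To reach \eqref{eq:sqrt} at $k=3$, it would need the channel to have mean Hamming distortion at least $3/2$, and the two properties do not imply this. Indeed, consider the channel that flips one uniformly chosen bit with probability $2/3$ and otherwise does nothing. Its square is PSD, reproduces the input with probability $\frac19+\frac4{9n}\le\frac18$ for $n\ge32$, and has distortion at most $4/3$. Tan and Jafar mention limited extensions of their bounds in a report \cite{TJlong}, which we have not consulted.

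\subsection{Main results and proof idea}

Theorem~\ref{thm:converse} strengthens \eqref{eq:TJ} to
\begin{equation}
\Popt{n,n-k}\le\frac12+\frac12\sqrt{1-\frac{4-2^{3-k}}{n}},\qquad n\ge4,\quad 2\le k<n.
\label{eq:intro-converse}
\end{equation}
At $k=2$ this is the bound of \cite{TJ}. At $k=3$ it is \eqref{eq:sqrt}, and Theorem~\ref{thm:three} decides when it is tight: for $n\ge4$,
\begin{equation}
\Popt{n,n-3}=\frac12+\frac12\sqrt{\frac{n-3}{n}}\quad\Longleftrightarrow\quad 3\mid n.
\end{equation}
For the other values of $n$ the gap is $O(n^{-4})$. Theorem~\ref{thm:asymptotic} shows that \eqref{eq:intro-converse} has the correct coefficient of $1/n$ for every fixed $k\ge3$, and finds the next coefficient as well. Uniformly for $8\le2^k\le n^{2/3}$,
\begin{equation}
\Popt{n,n-k}=1-\frac{1-2^{1-k}}{n}-\frac{1-7\cdot2^{-k-1}}{n^2}+O(n^{-13/6}).
\label{eq:intro-asymptotic}
\end{equation}

Our argument does not use the PGM. Optimal code states are top eigenvectors of signed sums of the decoding observables. The eigenvalue equations imply that their squared overlaps, multiplied by a factor that decreases linearly with Hamming distance, form a PSD matrix. Distinct inputs of equal parity are at distance at least two, where this factor is negative for well-decoded inputs. Their states must then have small overlaps, and the dimension limits how many there can be. Theorems~\ref{thm:three} and~\ref{thm:asymptotic} follow from the cases of equality and near-equality in this argument, together with an explicit construction.

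Positive kernels of this shape are known in coding theory. They appear in the spectral approach to linear programming bounds \cite{BN} and in the recent moving-subspace bounds \cite{OpenAI,Barg}; see \cite{AG} for a related use of the PGM. In those works a symmetric family of vectors or subspaces is designed in order to bound an unknown code. Here the code is the parity-check code and the unknown is the QRAC, which need have no symmetry and whose eigenvalues may vary with the input.

\section{QRACs and Their Gram Matrices}

\subsection{Average-case model}

An $(n,m)$ QRAC $\mathfrak C$ consists of density matrices $\rho_x$, $x\in\bits^n$, on a space of dimension at most $D:=2^m$, and two-outcome measurements $\{M_{0|i},M_{1|i}\}$, $i\in[n]=\{1,\dots,n\}$. Its average success probability (ASP) is
\begin{equation}
\PC:=\frac1{n2^n}\sum_{x\in\bits^n}\sum_{i\in[n]}\Tr(\rho_xM_{x_i|i}).
\end{equation}
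Enlarging the space if necessary, we take its dimension to be exactly $D$. The maximum $\Popt{n,m}$ of $\PC$ exists by compactness. Put
\begin{equation}
\chi_i(x):=(-1)^{x_i},\qquad A_i:=M_{0|i}-M_{1|i},\qquad H_x:=\sum_{i\in[n]}\chi_i(x)A_i.
\end{equation}
Then $2\PC-1=\frac1n\E\Tr(\rho_XH_X)$, where $X$ is uniform on $\bits^n$.

Two replacements can be made without lowering the ASP. First replace $A_i$ by the sign of $\sum_x\chi_i(x)\rho_x$, with sign $+1$ on the kernel. Then replace $\rho_x$ by the projector onto a unit top eigenvector $\ket{\psi_x}$ of $H_x$. The resulting code satisfies
\begin{equation}
A_i^2=I,\qquad \rho_x=\ket{\psi_x}\bra{\psi_x},\qquad H_x\ket{\psi_x}=n\beta_x\ket{\psi_x},\qquad 2\PC-1=\E\beta_X,
\label{eq:reduced}
\end{equation}
with $\beta_x\in[-1,1]$. We call such a code \emph{reduced}. It suffices to prove upper bounds for reduced codes.

\subsection{The Gram matrix and input weights}

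Fix a reduced code with $n\ge4$. Its Gram matrix is $G_{xy}:=\langle\psi_x|\psi_y\rangle$. We write $\dist$ for Hamming distance, $|x|$ for Hamming weight and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Define
\begin{equation}
K_{xy}:=\bigl(n-2\dist(x,y)-n\beta_x\beta_y\bigr)G_{xy},\qquad F_{xy}:=K_{xy}\overline{G_{xy}}.
\end{equation}
The function
\begin{equation}
f(w):=\sqrt{1-\frac{4(1-w)}n},\qquad 0\le w\le1,
\end{equation}
is strictly increasing and strictly concave. We give the input $x$ the \emph{weight} $w_x:=f^{-1}(\beta_x)$ if $\beta_x>f(0)$, and $w_x:=0$ otherwise. Thus
\begin{equation}
0\le w_x\le1,\qquad \beta_x\le f(w_x),\quad\text{with equality if }w_x>0.
\label{eq:weights}
\end{equation}
For $p\in\{0,1\}$, let $E_p$ be the set of strings with $|x|\equiv p\pmod2$, and put
\begin{equation}
S_p:=\sum_{x\in E_p}w_x\rho_x,\qquad W_p:=\Tr S_p=\sum_{x\in E_p}w_x.
\end{equation}
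All constants implied by $O(\cdot)$ are absolute.

\section{Main Results}

\subsection{The converse}

The converse needs two lemmas. The first turns the eigenvalue equations into a positivity statement.

\begin{lemma}\label{lem:psd}
For a reduced code, $K$ and $F$ are PSD. Moreover, for all real numbers $(t_x)$,
\begin{equation}
\sum_{x,y}t_xt_yF_{xy}=\sum_{i\in[n]}\Bigl\|\sum_xt_x\bigl(\beta_xA_i-\chi_i(x)I\bigr)\rho_x\Bigr\|_2^2.
\label{eq:sos}
\end{equation}
\end{lemma}

\begin{proof}
Let $N_{i,x}:=\beta_xA_i-\chi_i(x)I$, a Hermitian operator. Then
\begin{align}
\sum_i\bra{\psi_x}N_{i,x}N_{i,y}\ket{\psi_y}
&=\bigl(n\beta_x\beta_y+n-2\dist(x,y)\bigr)G_{xy}-\bra{\psi_x}(\beta_xH_y+\beta_yH_x)\ket{\psi_y}\label{eq:expand}\\
&=K_{xy}.\label{eq:eigen}
\end{align}
In \eqref{eq:expand} we used $A_i^2=I$ and $\sum_i\chi_i(x)\chi_i(y)=n-2\dist(x,y)$. In \eqref{eq:eigen} we let $H_y$ act to the right and $H_x$ to the left, so that each contributes $n\beta_x\beta_yG_{xy}$. Hence $K$ is a Gram matrix. Multiplying by $\langle\psi_y|\psi_x\rangle$ gives $F_{xy}=\sum_i\Tr\bigl[(N_{i,x}\rho_x)^\dagger N_{i,y}\rho_y\bigr]$, which proves the claims about $F$.
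\end{proof}

The second lemma says that each parity class has total weight at most $D$. We keep the remainder terms for later use.

\begin{lemma}\label{lem:parity}
For a reduced code with $n\ge4$ and $p\in\{0,1\}$, define the nonnegative numbers
\[
Q_p:=\frac14\sum_{x,y\in E_p}\sqrt{w_xw_y}\,F_{xy},\qquad
R_p:=\sum_{\substack{x,y\in E_p\\ \dist(x,y)\ge4}}\sqrt{w_xw_y}\,|G_{xy}|^2.
\]
Then $\Tr S_p^2\le W_p$ and
\begin{equation}
\|S_p-I\|_2^2+Q_p+R_p\le D-W_p.
\label{eq:parity}
\end{equation}
In particular, $W_p\le D$.
\end{lemma}

\begin{proof}
Only inputs of positive weight contribute. For two such inputs, put $g_{xy}:=(n\beta_x\beta_y-n+4)/4$, so that
\begin{equation}
F_{xy}=2\bigl(2-\dist(x,y)-2g_{xy}\bigr)|G_{xy}|^2.
\label{eq:Fg}
\end{equation}
Since $n\ge4$, the Cauchy--Schwarz inequality gives
\[
n\beta_x\beta_y=\sqrt{(n-4+4w_x)(n-4+4w_y)}\ge n-4+4\sqrt{w_xw_y},
\]
that is, $g_{xy}\ge\sqrt{w_xw_y}$. Therefore
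\begin{align}
Q_p&\le\sum_{x,y\in E_p}\sqrt{w_xw_y}\Bigl(1-\frac{\dist(x,y)}2\Bigr)|G_{xy}|^2-\sum_{x,y\in E_p}w_xw_y|G_{xy}|^2\notag\\
&\le W_p-R_p-\Tr S_p^2.\label{eq:even}
\end{align}
Step \eqref{eq:even} holds because all distances within $E_p$ are even: the factor $1-\dist/2$ is $1$ on the diagonal, $0$ at distance two, and at most $-1$ otherwise. This gives $\Tr S_p^2\le W_p$. Substituting \eqref{eq:even} into $\|S_p-I\|_2^2=\Tr S_p^2-2W_p+D$ gives \eqref{eq:parity}.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $n\ge4$ and $2\le k<n$. Every binary $(n,n-k)$ QRAC satisfies
\begin{equation}
\PC\le\frac12+\frac12\sqrt{1-\frac{4-2^{3-k}}n}.
\end{equation}
In particular, \eqref{eq:sqrt} holds for $m=n-3$.
\end{theorem}

\begin{proof}
We may assume that the code is reduced. Lemma~\ref{lem:parity} gives $\E w_X=2^{-n}(W_0+W_1)\le2^{1-k}$. By \eqref{eq:weights} and Jensen's inequality,
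\begin{equation}
2\PC-1=\E\beta_X\le\E f(w_X)\le f(\E w_X)\le f(2^{1-k}),
\label{eq:chain}
\end{equation}
which is the stated bound.
\end{proof}

\begin{corollary}
Let $k\ge1$. The bound \eqref{eq:sqrt} holds at $m=n-k$ for all $n>k$ if and only if $k\le3$.
\end{corollary}

\begin{proof}
The cases $k=1,2$ are \cite[Theorem~1]{TJ}, and $k=3$ is Theorem~\ref{thm:converse}. For $k\ge4$, store a nearest codeword of the Hamming code of length $n=2^k-1$, as in \cite{Liu}. The ASP is $1-(1-2^{-k})/n>1-k/(4n)$, which violates \eqref{eq:sqrt}.
\end{proof}

\subsection{A construction}

All our lower bounds come from the next lemma. It combines the Clifford operator of Suzuki's code \cite{Suzuki,SuzukiRigid} with a Hamming parity-check matrix with repeated columns, as used classically in \cite{Liu}. The case $r=1$ is Suzuki's result.

\begin{lemma}\label{lem:construction}
Let $1\le r<n$ and $\alpha:=2^{-r}$. Suppose that $n=\sum_vn_v$, where $v$ runs over the nonzero vectors of $\mathbb F_2^r$ and each $n_v$ is a positive integer. Then there is an $(n,n-r)$ QRAC with
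\begin{equation}
2\PC-1=\frac1n\sum_vn_v\kappa_v,\qquad \kappa_v:=\sqrt{1-\frac{4\alpha(1-\alpha)}{n_v}}.
\end{equation}
\end{lemma}

\begin{proof}
Divide $n$ qubits into blocks of sizes $n_v$. Numbering the qubits of block $v$ from $1$ to $n_v$, define in terms of their Pauli operators
\[
\Gamma_v:=n_v^{-1/2}\sum_{i=1}^{n_v}Z_1\cdots Z_{i-1}X_i.
\]
The summands are anticommuting Hermitian involutions, so $\Gamma_v$ is a Hermitian involution. It flips the parity of block $v$.

Let the syndrome $\sigma(x)\in\mathbb F_2^r$ be the sum of the labels of the blocks on which $x$ has odd parity. This linear map is onto. Encode $x$ as $\ket x$ if $\sigma(x)=0$, and as $\Gamma_{\sigma(x)}\ket x$ otherwise. Every code state lies in the span of the basis vectors of syndrome zero, which has dimension $2^{n-r}$.

Let $i$ belong to block $v$, and put $Z_i':=\Gamma_vZ_i\Gamma_v$ and $c:=1-2/n_v$. Conjugation by $Z_i$ negates exactly one summand of $\Gamma_v$, so
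\[
\{Z_i,Z_i'\}=\{Z_i\Gamma_vZ_i,\Gamma_v\}=2cI,
\]
where braces denote the anticommutator. The operator $O_i:=(1-\alpha)Z_i+\alpha Z_i'$ preserves every block parity, and
\[
O_i^2=\bigl((1-\alpha)^2+\alpha^2+2\alpha(1-\alpha)c\bigr)I=\kappa_v^2I.
\]
Our assumptions give $\kappa_v>0$, and we decode bit $i$ with $A_i:=O_i/\kappa_v$.

The anticommutator identity gives $\chi_i(x)\bra xZ_i'\ket x=c$. Hence the expectation of $\chi_i(x)O_i$ in the code state is $(1-\alpha)c+\alpha$ if $\sigma(x)=v$, and $1-\alpha+\alpha c$ otherwise. The first case has probability $\alpha$, so the average is $\kappa_v^2$. Thus $\E[\chi_i(X)\Tr(\rho_XA_i)]=\kappa_v$, and we sum over $i$.
\end{proof}

\subsection{Equality for $(n,n-3)$ codes}

We now examine codes that meet the bound at $k=3$. As in Suzuki's analysis of $k=1$ \cite{SuzukiRigid}, we study the Gram matrix along the edges and faces of the cube. Let $e_i$ be the string whose only $1$ is in position $i$.

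\begin{lemma}\label{lem:equality}
Let $n\ge4$, and suppose that an $(n,n-3)$ QRAC has $2\PC-1=\sqrt{1-3/n}$. Then there are Hermitian involutions $U_1,\dots,U_n$ on $\mathbb C^{\bits^n}$ such that $U_i\ket x$ is a multiple of $\ket{x\oplus e_i}$ for all $x$, and
\begin{align}
[U_j,[U_l,U_i]]&=0&&\text{for distinct }i,j,l,\label{eq:triple}\\
\sum_{j\ne i}(U_i-U_jU_iU_j)&=2\Bigl(\frac n3-1\Bigr)U_i&&\text{for all }i.\label{eq:sumrule}
\end{align}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:converse} the code is optimal, so we may take it to be reduced. Put $\beta:=\sqrt{1-3/n}$. Equality in \eqref{eq:chain} forces $w_x=1/4$ and $\beta_x=\beta$ for all $x$. Then $W_p=D$, so $S_p=I$ and $Q_p=R_p=0$ by \eqref{eq:parity}. With \eqref{eq:sos}, this gives
\begin{equation}
\sum_{x\in E_p}\rho_x=4I,\qquad\sum_{x\in E_p}\chi_i(x)\rho_x=4\beta A_i,\qquad p\in\{0,1\}.
\label{eq:frames}
\end{equation}

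\emph{Step 1: $G$ vanishes beyond distance three.}
Let $G_d$ agree with $G$ on pairs at distance $d$ and vanish elsewhere, and put $\nu_d:=2^{-n}\|G_d\|_2^2$. By \eqref{eq:frames}, the $\nu_d$ sum to $4$ over even $d$ and also over odd $d$. Since $R_0=R_1=0$, the nonzero even terms are $\nu_0=1$ and $\nu_2=3$. Next,
\begin{align}
\sum_d(-1)^d(n-2d)\nu_d&=2^{-n}\sum_i\Bigl\|\sum_x(-1)^{|x|}\chi_i(x)\rho_x\Bigr\|_2^2=0,\label{eq:moment1}\\
\sum_d(-1)^d(n-2d)^2\nu_d&=2^{-n}\sum_{i,j}\Bigl\|\sum_x(-1)^{|x|}\chi_i(x)\chi_j(x)\rho_x\Bigr\|_2^2\ge0,
\end{align}
where the last equality in \eqref{eq:moment1} uses \eqref{eq:frames}. Consequently $\sum_{d\text{ odd}}d\nu_d=6$ and $\sum_{d\text{ odd}}d^2\nu_d\le12$, so
\[
\sum_{d\text{ odd}}(d-1)(d-3)\nu_d\le12-24+12=0.
\]
It follows that $(\nu_0,\nu_1,\nu_2,\nu_3)=(1,3,3,1)$ and that all other $\nu_d$ vanish.

\emph{Step 2: the spectrum of $L:=G_1$.}
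Let $Z_i$ be the diagonal matrix with entries $\chi_i(x)$, let $Z:=Z_1\cdots Z_n$, and let $V:=8^{-1/2}\sum_x\ket x\bra{\psi_x}$. By \eqref{eq:frames},
\begin{equation}
V^\dagger V=I,\qquad V^\dagger ZV=0,\qquad V^\dagger Z_iV=\beta A_i.
\label{eq:V}
\end{equation}
Define
\begin{align*}
\Pi&:=VV^\dagger=\tfrac18(I+L+G_2+G_3),&\Pi'&:=Z\Pi Z,\\
B&:=\tfrac18K=\tfrac18(3I+L-G_2-3G_3),&B'&:=ZBZ,
\end{align*}
and note that $ZG_dZ=(-1)^dG_d$. By \eqref{eq:V}, $\Pi$ and $\Pi'$ are mutually orthogonal projectors. By Lemma~\ref{lem:psd}, $B$ and $B'$ are PSD. Also
\[
\Tr(BB')=2^{n-6}(9\nu_0-\nu_1+\nu_2-9\nu_3)=0,\qquad B+B'=I-\Pi-\Pi'.
\]
So $BB'=0$, and $\Pi,B,B',\Pi'$ are mutually orthogonal projectors with sum $I$. Their definitions give
\begin{equation}
L=3\Pi+B-B'-3\Pi'.
\label{eq:spectrum}
\end{equation}

Comparing entries, we have $\sum_iZ_i\Pi Z_i=(n-3)\Pi+B$. Each term on the left is PSD, so
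\begin{equation}
(B'+\Pi')Z_i\Pi=0,\qquad(B+\Pi)Z_i\Pi'=0,
\label{eq:tridiagonal}
\end{equation}
the second identity being the conjugate of the first by $Z$. Thus $Z_i$ connects only eigenspaces of $L$ whose eigenvalues differ by $0$ or $\pm2$. This yields a relation of Dolan--Grady type \cite{DG},
\begin{equation}
[L,[L,[L,Z_i]]]=4[L,Z_i].
\label{eq:DG}
\end{equation}

\emph{Step 3: all edges have the same overlap in absolute value.}
Write $L=\sum_iL_i$, where $L_i$ keeps the entries with $y=x\oplus e_i$. The matrix $Z_i$ anticommutes with $L_i$ and commutes with $L_j$ for $j\ne i$, so $2L_i=L-Z_iLZ_i$. Put $\Pi_i:=Z_i\Pi Z_i$. By \eqref{eq:spectrum} and \eqref{eq:tridiagonal},
\[
L_i\Pi=\tfrac12Z_i(3I-L)Z_i\Pi=Z_i(I-\Pi)Z_i\Pi=(I-\Pi_i)\Pi.
\]
Conjugating by $Z_i$ gives $L_i\Pi_i=-(I-\Pi)\Pi_i$. Hence
\[
L_i^2\Pi=L_i\Pi-L_i\Pi_i\Pi=\Pi-\Pi\Pi_i\Pi=(1-\beta^2)\Pi,
\]
where the last step uses \eqref{eq:V} and $A_i^2=I$. The matrix $L_i^2$ is diagonal, and every diagonal entry of $\Pi$ is $1/8$. Therefore $L_i^2=\ell I$ with $\ell:=3/n$. We set $U_i:=L_i/\sqrt\ell$.

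\emph{Step 4: the relations.}
Fix $i$ and let $M:=L-L_i$. For every matrix $Y$ we have $[L,YZ_i]=([M,Y]+\{L_i,Y\})Z_i$. Apply this three times, starting from $Y=I$, and use $\{L_i,[M,L_i]\}=[M,L_i^2]=0$. The successive coefficients of $Z_i$ are
\[
2L_i,\qquad 2[M,L_i]+4\ell I,\qquad 2[M,[M,L_i]]+8\ell L_i.
\]
So \eqref{eq:DG} becomes $[M,[M,L_i]]=4(1-\ell)L_i$, or
\[
\sum_{j,l\ne i}[U_j,[U_l,U_i]]=4\Bigl(\frac n3-1\Bigr)U_i.
\]
The $(j,l)$ term sends $\ket x$ to a multiple of $\ket{x\oplus e_i\oplus e_j\oplus e_l}$, so the equation splits according to this shift. The terms with $j=l$ give \eqref{eq:sumrule}. The other terms show that, for distinct $i,j,l$, the expression $[U_j,[U_l,U_i]]$ is antisymmetric in $j,l$. It is also antisymmetric in $l,i$, and hence invariant under cyclic permutations. The Jacobi identity now gives \eqref{eq:triple}.
\end{proof}

These relations constrain $n$ arithmetically.

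\begin{lemma}\label{lem:divisible}
If operators $U_1,\dots,U_n$ as in Lemma~\ref{lem:equality} exist, then $3$ divides $n$.
\end{lemma}

\begin{proof}
Take anticommuting Hermitian involutions $\gamma_1,\dots,\gamma_n$ on an auxiliary finite-dimensional space, and define the Hermitian involutions $T_i:=U_i\otimes\gamma_i$. For $i\ne j$,
\[
\{T_i,T_j\}=[U_i,U_j]\otimes\gamma_i\gamma_j.
\]
This operator commutes with $T_l$ for $l\notin\{i,j\}$ by \eqref{eq:triple}. It commutes with $T_i$ and $T_j$ because they are involutions. The anticommutators therefore commute with one another and have a nonzero joint eigenspace, which is invariant under every $T_l$. Restrict all operators to this eigenspace.

Now $\{T_i,T_j\}=2c_{ij}I$ with real $c_{ij}$ and $c_{ii}=1$. The real span $\mathcal V$ of the $T_i$ is a Euclidean space, with inner product given by $\{u,v\}=2\langle u,v\rangle I$. For $j\ne i$, the operator $(U_i-U_jU_iU_j)\otimes\gamma_i=T_i+T_jT_iT_j$ restricts to $2c_{ij}T_j$. So \eqref{eq:sumrule} says that $\sum_jc_{ij}T_j=\frac n3T_i$, and by linearity
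\begin{equation}
\sum_{j\in[n]}\langle v,T_j\rangle T_j=\frac n3\,v,\qquad v\in\mathcal V.
\label{eq:tight}
\end{equation}
Taking the trace of this identity on $\mathcal V$ shows that $\dim\mathcal V=3$.

Choose an orthonormal basis $v_1,v_2,v_3$ of $\mathcal V$, with its cross product, and let $\omega:=v_1v_2v_3$. Then $\omega$ commutes with $\mathcal V$, $\omega^2=-I$, and $[u,v]=2\omega(u\times v)$. In particular, $\omega u$ and $\omega v$ commute only if $u\times v=0$. For $i\ne j$,
\[
(T_iT_j)^2=(2c_{ij}^2-1)I+2\omega a_{ij},\qquad a_{ij}:=c_{ij}\,T_i\times T_j.
\]
On the other hand, $(T_iT_j)^2$ is the restriction of $-(U_iU_j)^2\otimes I$, and $(U_iU_j)^2$ is a diagonal matrix. These operators commute with one another, so all the vectors $a_{ij}$ lie on one line through the origin.

We claim that there is a unit vector $z\in\mathcal V$ such that each $T_l$ is either $\pm z$ or orthogonal to $z$. If every $a_{ij}$ vanishes, take $z=T_1$. Otherwise, let $z$ point along some $a_{ij}\ne0$, so that $T_i$ and $T_j$ span $z^\perp$. Suppose that $T_l\notin z^\perp$. Then $T_l\times T_i$ is nonzero, and it is not parallel to $z$ because it is orthogonal to $T_l$. Hence $c_{li}=0$. Likewise $c_{lj}=0$, so $T_l=\pm z$. This proves the claim.

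By \eqref{eq:tight}, the number of indices $l$ with $T_l=\pm z$ is $\sum_l\langle z,T_l\rangle^2=n/3$.
\end{proof}

\begin{theorem}\label{thm:three}
Let $n\ge4$. If $3$ divides $n$, then
\begin{equation}
\Popt{n,n-3}=\frac12+\frac12\sqrt{\frac{n-3}n}.
\label{eq:exact}
\end{equation}
Otherwise $\Popt{n,n-3}$ is strictly smaller than the right-hand side, and the difference is $O(n^{-4})$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:converse} gives the upper bound. Since the optimum is attained, Lemmas~\ref{lem:equality} and~\ref{lem:divisible} make it strict when $3\nmid n$.

For the lower bound we may assume $n\ge6$. Write $n=n_1+n_2+n_3$ with parts that differ by at most one, and encode each part by Lemma~\ref{lem:construction} with $r=1$. The product is an $(n,n-3)$ code with
\[
n(2\PC-1)=h(n_1)+h(n_2)+h(n_3),\qquad h(t):=\sqrt{t(t-1)}.
\]
If $3\mid n$, this equals $3h(n/3)=\sqrt{n(n-3)}$. In general, expand $h$ about $n/3$. The linear terms cancel and $h''=-1/(4h^3)$, so the sum is $\sqrt{n(n-3)}-O(n^{-3})$.
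\end{proof}

\subsection{Second-order asymptotics}

For $k\ge4$, equality in \eqref{eq:chain} would require every weight to equal $2^{1-k}<1/4$. The last lemma excludes this for large $n$: if the total weight is nearly maximal, it cannot be spread so thinly.

\begin{lemma}\label{lem:stability}
For a reduced code with $n\ge4$, put
\[
\eta:=2-\frac1D\sum_xw_x\ge0,\qquad s:=\frac1D\sum_xw_x^2,\qquad\delta:=\sqrt\eta+\frac1n.
\]
Then $s\ge\frac12-O(\delta^{1/3})$.
\end{lemma}

\begin{proof}
We may assume $\delta<1$. By Lemma~\ref{lem:parity},
\[
\|S_p-I\|_2\le\delta\sqrt D,\qquad\|S_p\|_2\le\sqrt D,\qquad R_p\le D-W_p\le\delta D.
\]
The matrix $\mu(x,y):=w_xw_y\Tr(\rho_x\rho_y)/D$ is PSD and has nonnegative entries. Let $\tilde S_p:=\sum_{x\in E_p}w_x^2\rho_x$, and note that $\|\tilde S_p\|_2\le\|S_p\|_2$ because $w_x\le1$. For $p,q\in\{0,1\}$, replacing $S_q$ by $I$ and bounding the error by Cauchy--Schwarz gives
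\begin{align}
\sum_{x\in E_p,\,y\in E_q}\mu(x,y)&=\frac{\Tr(S_pS_q)}D=1+O(\delta),\label{eq:mass}\\
\sum_{x\in E_p,\,y\in E_q}\mu(x,y)w_x&=\frac{\Tr(\tilde S_pS_q)}D=\frac1D\sum_{x\in E_p}w_x^2+O(\delta).\label{eq:wmass}
\end{align}
Let $\mu_d$ be the sum of $\mu(x,y)$ over ordered pairs at distance $d$. The even distances $d\ge4$ carry total mass at most $(R_0+R_1)/D$. Hence \eqref{eq:mass} implies
\begin{equation}
\mu_0=s,\qquad\mu_2=2-s+O(\delta),\qquad\sum_{d\ge4\text{ even}}\mu_d=O(\delta),\qquad\sum_{d\text{ odd}}\mu_d=2+O(\delta).
\label{eq:mud}
\end{equation}

If $w_x,w_y>0$, then $|\beta_x-\beta_y|\le1-f(0)\le4/n$. The quantity $g_{xy}$ in \eqref{eq:Fg} therefore satisfies
\[
w_x+w_y-2g_{xy}=\frac n4(\beta_x-\beta_y)^2\le\frac4n.
\]
Lemma~\ref{lem:psd} gives $\sum_{x,y}w_xw_yF_{xy}\ge0$, with the sum over the whole cube. By \eqref{eq:Fg}, \eqref{eq:mass} and \eqref{eq:wmass}, it follows that
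\[
\sum_dd\mu_d\le\sum_{x,y}\mu(x,y)\Bigl(2-w_x-w_y+\frac4n\Bigr)=8-4s+O(\delta).
\]
Combining this with \eqref{eq:mud}, we obtain
\begin{equation}
\sum_{d\text{ odd}}(d-1)\mu_d\le2-2s+O(\delta).
\label{eq:oddmean}
\end{equation}

Let $0\le t<1$. The matrix with entries $(-t)^{\dist(x,y)}$ is a tensor power of a PSD $2\times2$ matrix. Its trace against $\mu$ is nonnegative, so
\begin{align}
0&\le\sum_d(-t)^d\mu_d\notag\\
&\le s+(2-s)t^2-2t+(1-s)t(1-t^2)+O(\delta)\label{eq:bernoulli}\\
&=(1-t)^2\bigl((1+t)s-t\bigr)+O(\delta).\notag
\end{align}
Step \eqref{eq:bernoulli} uses \eqref{eq:mud}, \eqref{eq:oddmean} and Bernoulli's inequality in the form $t^d\ge t-\frac{d-1}2t(1-t^2)$ for odd $d$. Choosing $t=1-\delta^{1/3}$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:asymptotic}
Uniformly over integers $n,k$ with $8\le2^k\le n^{2/3}$,
\begin{equation}
\Popt{n,n-k}=1-\frac{1-2^{1-k}}{n}-\frac{1-7\cdot2^{-k-1}}{n^2}+O(n^{-13/6}).
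\end{equation}
\end{theorem}

\begin{proof}
Put $a:=2^{-k}$. We may assume that $n$ exceeds any given absolute constant. We call $n(1-\PC)$, the sum of the error probabilities of the individual bits, the \emph{total error} of a code.

\emph{Converse.}
Take a reduced code. In the notation of Lemma~\ref{lem:stability}, $\E w_X=a(2-\eta)$ and $\E w_X^2=as$. Then
\begin{align}
n(1-\PC)&\ge\frac n2\,\E\bigl[1-f(w_X)\bigr]\notag\\
&\ge\E[1-w_X]+\frac1n\E\bigl[(1-w_X)^2\bigr]\label{eq:taylor}\\
&\ge1-2a+\frac{1-4a}n+\frac an(n\eta+s).\notag
\end{align}
In \eqref{eq:taylor} we used $1-\sqrt{1-y}\ge y/2+y^2/8$ on $[0,1]$. If $\eta\ge1/(2n)$, then $n\eta+s\ge1/2$. Otherwise Lemma~\ref{lem:stability} gives $s\ge1/2-O(n^{-1/6})$. In both cases,
\begin{equation}
n(1-\PC)\ge1-2a+\frac{1-7a/2}n-O(n^{-7/6}).
\label{eq:second-converse}
\end{equation}

\emph{Achievability.}
A short prefix of the input will select one of two codes for the remaining bits. Choose an integer $u$ with $2\log_2n\le u<2\log_2n+3$ such that $n':=n-u$ is divisible by $3$.

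The first code is the optimal $(n',n'-3)$ code of Theorem~\ref{thm:three}. Its total error is
\[
\varepsilon_1=\frac{n'}2\Bigl(1-\sqrt{1-3/n'}\Bigr)=\frac34+\frac9{16n}+O(n^{-4/3}).
\]
The second is the $(n',n'-r)$ code of Lemma~\ref{lem:construction} with $r:=\lceil\frac23\log_2n\rceil+1$ and block sizes that differ by at most one. Here $\alpha=2^{-r}$ is of order $n^{-2/3}$ and $\alpha\le a/2$. There are $(1-\alpha)/\alpha$ blocks, each of size $n_v=\alpha n(1+O(n^{-1/3}))$. The total error is
\begin{align*}
\varepsilon_2=\frac12\sum_vn_v(1-\kappa_v)
&=\sum_v\Bigl(\alpha(1-\alpha)+\frac{\alpha^2(1-\alpha)^2}{n_v}+O(\alpha^3)\Bigr)\\
&=1-2\alpha+\frac1n+O(n^{-4/3}).
\end{align*}

Let $\theta$ be the largest multiple of $2^{-u}$ that does not exceed $(a-\alpha)/(1/8-\alpha)$. Then $0\le\theta\le1$, and
\begin{equation}
a-n^{-2}\le\frac\theta8+(1-\theta)\alpha\le a,\qquad\theta=8a+O(n^{-2/3}).
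\label{eq:theta}
\end{equation}
Assign the first code to a fraction $\theta$ of the $2^u$ prefixes and the second code to the rest, and give each prefix its own orthogonal copy of the assigned code space. The total dimension is $2^n(\theta/8+(1-\theta)\alpha)\le2^{n-k}$. The decoder measures which copy is occupied, which reveals the prefix without error, and then uses the assigned measurement if needed. By \eqref{eq:theta}, the total error is
\begin{align*}
\theta\varepsilon_1+(1-\theta)\varepsilon_2
&=1-2\Bigl(\frac\theta8+(1-\theta)\alpha\Bigr)+\frac{1-7\theta/16}n+O(n^{-4/3})\\
&=1-2a+\frac{1-7a/2}n+O(n^{-4/3}).
\end{align*}
This matches \eqref{eq:second-converse}, and dividing by $n$ proves the theorem.
\end{proof}

\section{Discussion}

The square-root bound holds at all lengths precisely when at most three qubits are saved. For one or two saved qubits it is always attained, and for three it is attained exactly at lengths divisible by three. At those lengths the code in Theorem~\ref{thm:three} succeeds with the same probability for every input and query, so \eqref{eq:exact} is also the optimal worst-case success probability.

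The leading term of \eqref{eq:intro-asymptotic} has a simple reading. A deterministic classical code that saves $k-1$ bits errs in some position on at least a fraction $1-2^{1-k}$ of the inputs. For large $n$ a Hamming code meets this limit with one error per such input, so the optimal classical ASP is $1-(1-2^{1-k})/n$. For each fixed $k\ge2$, therefore, $n-k$ qubits perform like $n-k+1$ classical bits to first order in $1/n$.

We have not determined the exact optimum for $k=3$ with $3\nmid n$, or for $k\ge4$. In the former case, it would be interesting to know whether the product codes used above can be improved for large $n$.

\end{document}
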